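\documentclass[a4paper]{amsart}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\x}{\mathbf x}
\newcommand{\z}{\mathbf z}
\newcommand{\gre}{\mathbf e}
\newcommand{\un}{\mathbf 1}
\newcommand{\ind}[1]{1_{\{#1\}}}

\title[The optimal thresholds on the N-graph]{The shape of the optimal thresholds for the stochastic matching model on the `N-graph'}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper, we describe all discount-optimal threshold policies of the stochastic matching model on the `N-graph' with single arrivals. We consider positive arrival rates, and the linear holding costs for which Jean and Moyal proved that one such policy exists, the two inner classes not being both free to hold. We show that the thresholds are cut out by the unit ball of a norm that does not depend on the costs. Hence the switching curve is convex, has explicit asymptotes, and is only translated when the costs change. We then give an explicit necessary and sufficient condition for a constant threshold to be optimal. Last, for equal costs we prove that the greedy policy with priority to the extreme edges is within a factor $1/\ln 2$ of the optimum, and that this constant is sharp.
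\end{abstract}

\maketitle

\section{Introduction}

This work deals with the general stochastic matching model of \cite{MaiMoy16}. Items arrive one at a time, and their classes are the nodes of a compatibility graph. Two items of adjacent classes may be matched, after which they depart, and all other items wait at a cost. A controller can be {\em greedy}, or can keep a compatible pair in line in the hope of using each of its two items in a better match.

Most optimization results for such systems are asymptotic. Policies with bounded regret in heavy traffic are constructed in \cite{BM15} for pairwise arrivals, and in \cite{NBM26} for stabilizable models with single arrivals. For matching rewards, suitable greedy policies have bounded regret under a general position condition \cite{KAG}. Exact results are available on the path with four nodes, or `N-graph'. When items arrive in pairs, it is shown in \cite{BCD19} that an optimal policy gives priority to the two extreme edges, and uses the diagonal edge above a {\em single} threshold. Jean and Moyal \cite{JM24} treat single arrivals and discounted costs. The imbalance $i\in\Z$ between the two sides of the graph is then an uncontrolled random walk, and their optimal policy involves a {\em sequence} $(t_i)_{i\in\Z}$ of thresholds in $\N\cup\{+\infty\}$, which is left undetermined. In a related finite-horizon model, Hu and Zhou \cite{HZ22} also obtain imbalance-dependent thresholds, along with monotonicity properties.

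It is then natural to ask whether the thresholds really have to depend on the imbalance, in what way they do, and how much is lost by ignoring it. In this work we address these three points, under the cost assumptions of \cite{JM24} and two non-degeneracy conditions (Definition \ref{defi:hyp}).
\begin{itemize}
\item The optimal thresholds are read off a convex curve whose shape does not depend on the costs (Theorem \ref{thm:norm}). They are finite, and can be chosen to peak at $i=0$ and to equal two explicit constants for $|i|$ large. When both extreme classes arrive faster than their neighbors, the curve has an explicit scaling limit as the discount factor $\gamma$ tends to $1$, and the peak has height of order $1/(1-\gamma)$.
\item We determine exactly the parameters for which a constant threshold, or more generally a pair of safety stocks, is optimal (Theorem \ref{thm:exact}). For instance, for uniform arrivals and equal costs this is the case if and only if $\gamma\le 0.9243\ldots$
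\item For equal costs, the greedy policy with priority to the extreme edges costs at most $1/\ln 2\approx1.44$ times the optimum. No smaller constant holds for all arrival rates, discount factors and initial states (Theorem \ref{thm:ratio}).
\end{itemize}

Our proofs do not use the value iteration scheme of \cite{BCD19,JM24}, and they recover the theorem of \cite{JM24} in our setting. They borrow the following ideas. Splitting a monotone control into stopping problems is classical \cite{KS84}. Our norm is a Gittins index \cite{Git79}, and the convexity argument is familiar from investment problems with several cost factors, see \cite{OS92,CS13}. Theorem \ref{thm:exact} rests on a link with lattice walks avoiding a quadrant. The algebraicity of the generating function that we need is due to Bousquet-M\'elou \cite{Bou16} for equal weights, and weighted walks are solved by Elvey Price \cite{EP22} using elliptic functions. We give a short direct derivation in a form that suits our purpose, on a Riemann surface that is standard for Angelesco systems of orthogonal polynomials, see e.g.\ \cite{ADY20}.

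The model is recalled in Section \ref{sec:model}, and our results are stated in Section \ref{sec:results}. The three theorems are then proved in Sections \ref{sec:proof1}, \ref{sec:proof2} and \ref{sec:proof3}.

\section{Preliminary}\label{sec:model}

\subsection{Notation}
We write $\N=\{0,1,\ldots\}$, $\N^*=\N\setminus\{0\}$, and $\widehat\C$ for the Riemann sphere. For $a\in\R$ we set $a^+=\max(a,0)$ and $a^-=\max(-a,0)$. The canonical basis of $\R^4$ is $\gre_0,\ldots,\gre_3$, and $\un=(1,1)$. For a stopping time $\tau$, any expression containing the factor $\gamma^\tau$ is set to $0$ on $\{\tau=\infty\}$.

\subsection{The matching model}
The `N-graph' has nodes $0,1,2,3$. Its edges are identified with the vectors
\[\ell_1=\gre_0+\gre_1,\qquad \ell_2=\gre_1+\gre_2,\qquad \ell_3=\gre_2+\gre_3.\]
The arrivals $A_1,A_2,\ldots$ are IID, with $\PP(A_n=\gre_k)=\mu(k)$. From the buffer content $X_n\in\N^4$ at time $n$, the controller removes a combination of $\ell_1,\ell_2,\ell_3$ with coefficients in $\N$. This leaves $Y_n\in\N^4$, and then $X_{n+1}=Y_n+A_{n+1}$. A {\em policy} may use the initial state, the arrivals up to time $n$ and an independent randomization.

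The {\em reduced state} of $\x\in\N^4$ is
\[\z(\x)=(x_1-x_0,\;x_2-x_3)\in\Z^2,\]
and the {\em imbalance} of a reduced state $(a,b)$ is $a-b$. Matching $\ell_1$ or $\ell_3$ does not affect the reduced state, and matching $\ell_2$ subtracts $\un$ from it. We let
\[S_n=(S_n^1,S_n^2)=\z(A_1+\cdots+A_n),\qquad (p_1,q_1,p_2,q_2)=(\mu(1),\mu(0),\mu(2),\mu(3)).\]
So $S$ is a nearest-neighbor walk on $\Z^2$, whose $j$-th coordinate goes up with probability $p_j$ and down with probability $q_j$. Its transition operator is denoted by $P$.

\section{Optimal thresholds of the `N-graph' model}\label{sec:results}

\subsection{The discounted cost problem}
Fix $\gamma\in(0,1)$ and a cost function $c(\x)=\sum_kc_kx_k$. A policy $\pi$ is {\em optimal} if it minimizes
\[v^\pi_\gamma(\x)=\sum_{n\ge0}\gamma^n\,\E^\pi_\x[c(X_n)]\]
for every initial state $\x\in\N^4$. We set $v_\gamma=\inf_\pi v^\pi_\gamma$.

\begin{definition}\label{defi:hyp}
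The model is {\em admissible} if $\mu$ has full support and
\[0\le c_2\le c_0,\qquad 0\le c_1\le c_3,\qquad c_1+c_2>0.\]
\end{definition}

\noindent The first two conditions on $c$ are those of \cite{JM24}. The model is assumed admissible throughout. The costs will matter only through
\[\kappa_1=\frac{c_0+c_1}{c_1+c_2}\ge1,\qquad \kappa_2=\frac{c_2+c_3}{c_1+c_2}\ge1.\]
For $j=1,2$, let $r_j$ be the unique root in $(0,1)$ of $\gamma\,\E[r^{S^j_1}]=1$, that is, of
\begin{equation}\label{eq:r}
\gamma(1-r)(q_j-p_jr)=(1-\gamma)r.
\end{equation}
The other root is $q_j/(p_jr_j)>1$. We also set
\[\theta_j=\frac{q_j-p_jr_j}{q_j-p_jr_j^2},\qquad \lambda_j=\frac{\ln\kappa_j}{\ln(1/r_j)}.\]

\subsection{Threshold-type policies}

\begin{definition}[\cite{JM24}]
Let $t_i\in\N\cup\{+\infty\}$, $i\in\Z$. In reduced state $(a,b)$, the {\em threshold policy} with thresholds $(t_i)$ matches as many $\ell_1$ and $\ell_3$ edges as possible, and then $(a\wedge b-t_{a-b})^+$ edges $\ell_2$.
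\end{definition}

\noindent We call $M=\{(a,b)\in\Z^2: a\wedge b>t_{a-b}\}$ the {\em matching set} of this policy. Matching sets are exactly the sets $M\subset(\N^*)^2$ such that $M+\un\subset M$.

\begin{definition}
For $n_1,n_2\in\N$, the {\em safety stock policy} $\pi_{n_1,n_2}$ is the threshold policy with matching set $\{a>n_1,\ b>n_2\}$.
\end{definition}

\noindent Thus $\pi_{t,t}$ has the constant threshold $t$, and $\pi_{0,0}$ is the greedy policy with priority to $\ell_1$ and $\ell_3$.

\subsection{Main results}

\begin{theorem}\label{thm:norm}
For any $\mu$ of full support and any $\gamma\in(0,1)$, there exists a norm $\|\cdot\|$ on $\R^2$, non-decreasing in $|u_1|$ and $|u_2|$ and satisfying
\begin{equation}\label{eq:bounds}
\max\big(|u_1|,\;|u_2|,\;\theta_1|u_1|+\theta_2|u_2|\big)\le\|(u_1,u_2)\|\le|u_1|+|u_2|,
\end{equation}
such that the following holds for all admissible costs. Set
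\[\nu(a,b)=\big\|\big(\kappa_1r_1^a,\;\kappa_2r_2^b\big)\big\|.\]
Then a threshold policy with matching set $M$ is optimal if and only if $\nu\le1$ on $M$ and $\nu\ge1$ on $(\N^*)^2\setminus M$.
\end{theorem}

\begin{corollary}\label{coro:shape}
The region $\{\nu\le1\}\subset\R^2$ is the translate by $(\lambda_1,\lambda_2)$ of a convex set that depends only on $(\mu,\gamma)$. For $i\in\R$, let $\phi(i)$ be the unique solution of $\nu(i^++\phi,\,i^-+\phi)=1$. Then,
\begin{enumerate}
\item[(i)] the thresholds $(t_i)$ are optimal if and only if $\phi(i)-1\le t_i\le\phi(i)$ for all $i\in\Z$;
\item[(ii)] $\phi$ is convex and non-decreasing on $\R_-$, with limit $\lambda_1$ at $-\infty$, and it is convex and non-increasing on $\R_+$, with limit $\lambda_2$ at $+\infty$.
\end{enumerate}
In particular, the optimal thresholds $t_i=\lfloor\phi(i)\rfloor$ equal $\lfloor\lambda_1\rfloor$ for $-i$ large, and $\lfloor\lambda_2\rfloor$ for $i$ large.
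\end{corollary}

\noindent In other words, an optimal matching set is obtained by removing a finite Young diagram from the corner of an explicit quadrant. The next result describes two regimes as $\gamma\to1$.

\begin{corollary}\label{coro:limit}
Fix $\mu$ and $c$.
\begin{enumerate}
\item[(i)] Suppose that $d_j:=q_j-p_j>0$ for $j=1,2$. Then for all $y\in\R$, $(1-\gamma)\,\phi\big(y/(1-\gamma)\big)$ converges as $\gamma\to1$ to the solution $t$ of
\[\kappa_1e^{-(y^++t)/d_1}+\kappa_2e^{-(y^-+t)/d_2}=1,\]
and $(1-\gamma)\big(\phi(0)-\max(\lambda_1,\lambda_2)\big)$ has a positive limit.
\item[(ii)] Suppose that $p_j>q_j$ and $\kappa_j\notin\{(p_j/q_j)^n:n\in\N^*\}$ for $j=1,2$. Then one and the same threshold policy is optimal for all $\gamma$ close enough to $1$.
\end{enumerate}
\end{corollary}

\begin{remark}\rm
Up to an affine change of coordinates, the curve in (i) is the limit shape $e^{-a}+e^{-b}=1$ of uniform random partitions \cite{Ver96}. Assertion (ii) provides a Blackwell optimal policy, although no policy makes the model stable \cite{MaiMoy16}.
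\end{remark}

We now determine when a quadrant is an optimal matching set. Let
\[\alpha_j=\gamma\sqrt{p_jq_j},\qquad s_1=1-\gamma(p_1+q_1),\qquad s_2=\gamma(p_2+q_2),\]
so that $2\alpha_2\le s_2<s_1\le1-2\alpha_1$. By Lemma \ref{lemma:R} below, there is a unique function
\[R(w)=w+\frac{\rho_1}{w-w_1}+\frac{\rho_2}{w-w_2},\qquad \rho_1,\rho_2,w_1,w_2\in\R,\]
having four real critical points at which it takes, from left to right, the values
\[-2\alpha_2,\qquad2\alpha_2,\qquad1-2\alpha_1,\qquad1+2\alpha_1.\]
For $s\in[2\alpha_2,1-2\alpha_1]$, the cubic equation $R(w)=s$ has three real roots, which we denote by $\omega_2(s)\le\omega_0(s)\le\omega_1(s)$. For $j=1,2$, set $\xi_j=\omega_j(s_j)$ if $p_j\le q_j$, and $\xi_j=\omega_0(s_j)$ otherwise. Last, define
\begin{equation}\label{eq:eta}
\eta_1=r_1\theta_1\,\frac{\omega_1(s_2)-\xi_2}{\xi_1-\xi_2},\qquad
\eta_2=r_2\theta_2\,\frac{\xi_1-\omega_2(s_1)}{\xi_1-\xi_2}.
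\end{equation}
These two numbers are obtained from $(\mu,\gamma)$ by solving polynomial equations.

\begin{theorem}\label{thm:exact}
In an admissible model, the policy $\pi_{n_1,n_2}$ is optimal if and only if
\[\kappa_1r_1^{n_1}\ge1,\qquad\kappa_2r_2^{n_2}\ge1\qquad\text{and}\qquad
\eta_1\kappa_1r_1^{n_1}+\eta_2\kappa_2r_2^{n_2}\le1.\]
In particular, the greedy policy $\pi_{0,0}$ is optimal if and only if
\[\eta_1(c_0+c_1)+\eta_2(c_2+c_3)\le c_1+c_2.\]
\end{theorem}

\begin{corollary}\label{coro:uniform}
Let $\mu$ be uniform, and define $k\in(0,1)$ by $\gamma^2=\frac{(1-k)(3+k)^3}{(1+k)(3-k)^3}$. Then
\[\eta_1=\eta_2=\frac{1-\sqrt{1-\gamma}}{16}\Big(9-k^2+\sqrt{(1-k^2)(9-k^2)}\Big).\]
This quantity increases with $\gamma$, and equals $1/2$ at $\gamma^\star=0.9243\ldots$ For equal costs, $\pi_{0,0}$ is optimal if $\gamma\le\gamma^\star$, and no safety stock policy is optimal if $\gamma>\gamma^\star$.
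\end{corollary}

Our last result concerns the total queue length. In that case $\lambda_1=\lambda_2=0$, so the greedy policy is the one obtained by ignoring the Young diagram.

\begin{theorem}\label{thm:ratio}
Let $c_0=c_1=c_2=c_3=1$. For any $\mu$ of full support, any $\gamma\in(0,1)$ and any $\x\in\N^4$,
\[v_\gamma^{\pi_{0,0}}(\x)\le\frac1{\ln2}\,v_\gamma(\x).\]
If moreover $\mu(0)=\mu(3)>\mu(1)=\mu(2)$, then $\sup_\x v^{\pi_{0,0}}_\gamma(\x)/v_\gamma(\x)$ tends to $1/\ln2$ as $\gamma\to1$.
\end{theorem}

\section{Proof of Theorem \ref{thm:norm}}\label{sec:proof1}

We first show that each $\ell_2$ match solves its own stopping problem. We then express the value of this problem as a minimum of affine functions of $(\kappa_1r_1^a,\kappa_2r_2^b)$.

\subsection{A stopping problem}
Let $\mathcal T$ be the set of stopping times of $S$ with values in $\N^*\cup\{\infty\}$, and define
\[h(a,b)=1-\kappa_1\ind{a\le0}-\kappa_2\ind{b\le0},\qquad
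W(\z)=\inf_{\tau\in\mathcal T}\E\Big[\sum_{n=0}^{\tau-1}\gamma^nh(\z+S_n)\Big].\]
If $\tau=0$ is also allowed, the infimum becomes $-W^-(\z)$. As $h$ is bounded, discounted dynamic programming \cite[Section 6.2]{Put} gives
\begin{equation}\label{eq:bellman}
W=h-\gamma PW^-,
\end{equation}
and shows that the infimum over $\mathcal T$ is attained at $\inf\{n\ge1:W(\z+S_n)\ge0\}$.

\begin{lemma}\label{lemma:W}
The function $W$ is non-decreasing in both coordinates, and negative outside $(\N^*)^2$. Hence $\{W\ge0\}$ is a matching set.
\end{lemma}

\begin{proof}
Monotonicity is inherited from $h$. If $a\le0$, stop at the first arrival that is not of class $3$. Before that time the walk is at $(a,b-n)$, where $h\le0$, and $h\le-1$ once $n\ge b$. As $\mu(3)>0$, we get $W(a,b)<0$. The case $b\le0$ is symmetric.
\end{proof}

For a matching set $M$, let $\tau_M=\inf\{n\ge0:\z+S_n\in M\}$ and
\[D_M(\z)=\E\Big[\sum_{n<\tau_M}\gamma^nh(\z+S_n)\Big]+W^-(\z).\]
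This function is bounded and non-negative. By \eqref{eq:bellman},
\begin{equation}\label{eq:D}
D_M=W^-\ \text{ on }M,\qquad D_M=W^++\gamma PD_M\ \text{ outside }M.
\end{equation}
Set $J^\pi(\x)=\sum_n\gamma^n\E^\pi_\x[c(Y_n)]$ and $J=\inf_\pi J^\pi$. By linearity of $c$,
\begin{equation}\label{eq:vJ}
v^\pi_\gamma(\x)=c(\x)+\frac{\gamma\,\E[c(A_1)]}{1-\gamma}+\gamma J^\pi(\x),
\end{equation}
so minimizing $v^\pi_\gamma$ amounts to minimizing $J^\pi$.

\begin{proposition}\label{prop:regret}
For any threshold policy $\pi$ with matching set $M$,
\begin{equation}\label{eq:regret}
J^\pi(\x)-J(\x)=(c_1+c_2)\sum_{k\ge0}D_M(\z(\x)-k\un).
\end{equation}
Consequently, $\pi$ is optimal if and only if $W\ge0$ on $M$ and $W\le0$ outside $M$.
\end{proposition}

\begin{proof}
Write $\z=\z(\x)$ and $Z_n=\z+S_n$. Consider first an arbitrary policy. Let $K_n$ be its number of $\ell_2$ matches at times $0,\ldots,n$, with $K_{-1}=0$, and let $\tau_k=\inf\{n:K_n>k\}$. As $\z(Y_n)=Z_n-K_n\un$, we have
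\[c(Y_n)\ge\bar c(Z_n-K_n\un),\qquad\text{where }\bar c(a,b)=c_1a^++c_0a^-+c_2b^++c_3b^-.\]
Equality holds if no $\ell_1$ or $\ell_3$ match is left in $Y_n$. Since $\bar c(\cdot)-\bar c(\cdot-\un)=(c_1+c_2)h$, it follows that
\begin{equation}\label{eq:layers}
J^\pi(\x)\ge\sum_{n\ge0}\gamma^n\E[\bar c(Z_n)]-(c_1+c_2)\sum_{k\ge0}\E\Big[\sum_{n\ge\tau_k}\gamma^nh(Z_n-k\un)\Big].
\end{equation}
All sums converge absolutely, because $K_n\le x_1+n$. Set $H=\sum_n\gamma^nP^nh$. Conditionally on the randomization, $\tau_k$ is a stopping time of $S$. So the $k$-th term of the last sum is at most $(H+W^-)(\z-k\un)$.

For a threshold policy, \eqref{eq:layers} is an equality and
\[K_n=\max\big(K_{n-1},\;Z_n^1\wedge Z_n^2-t_{Z^1_n-Z^2_n}\big).\]
Thus $\tau_k$ is the hitting time of $M$ by $Z-k\un$, and the $k$-th term equals $(H+W^--D_M)(\z-k\un)$. By \eqref{eq:D}, $D_M$ vanishes identically if and only if $W\ge0$ on $M$ and $W\le0$ outside $M$. This holds for the matching set $\{W\ge0\}$, which is therefore optimal, and \eqref{eq:regret} follows by subtraction. The last assertion follows since $\z(\cdot)$ maps $\N^4$ onto $\Z^2$.
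\end{proof}

\subsection{Construction of the norm}

\begin{lemma}\label{lemma:g}
Let $g_j(a)=\sum_{n\ge0}\gamma^n\PP(a+S^j_n\le0)$. Then $(1-\gamma)g_j(a)\le\theta_jr_j^a$ for all $a\in\Z$, with equality if $a\ge0$.
\end{lemma}

\begin{proof}
We drop the index $j$. By optional stopping and \eqref{eq:r}, the generating functions at $\gamma$ of the hitting times of $-1$ and $+1$ equal $r$ and $pr/q$, respectively. The strong Markov property gives $g(a+1)\ge rg(a)$, with equality if $a\ge0$. So $g(a)\le r^ag(0)$, with equality if $a\ge0$. Decomposing along the returns to $0$,
\[(1-r)g(0)=g(0)-g(1)=\sum_{n\ge0}\gamma^n\PP(S_n=0)=\frac1{1-\gamma(1-p-q)-2\gamma pr}.\]
By \eqref{eq:r}, the last denominator is $\gamma(q-pr^2)/r$, and $1-\gamma=\gamma(1-r)(q-pr)/r$. Hence $(1-\gamma)g(0)=\theta$.
\end{proof}

For $\tau\in\mathcal T$, define
\begin{equation}\label{eq:beta}
T(\tau)=\frac{1-\E[\gamma^\tau]}{1-\gamma}\in\Big[1,\frac1{1-\gamma}\Big],\qquad
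\beta_j(\tau)=\theta_j\,\frac{1-\E\big[\gamma^\tau r_j^{S^j_\tau}\big]}{1-\E[\gamma^\tau]}.
\end{equation}
We have $\beta_j(\tau)\ge0$, because $\gamma^nr_j^{S_n^j}$ is a non-negative martingale. For $a\ge0$, the strong Markov property and Lemma \ref{lemma:g} give
\begin{equation}\label{eq:key}
\E\Big[\sum_{n<\tau}\gamma^n\ind{a+S_n^j\le0}\Big]=g_j(a)-\E\big[\gamma^\tau g_j(a+S^j_\tau)\big]\ge T(\tau)\beta_j(\tau)r_j^a,
\end{equation}
with equality if $a+S^j_\tau\ge0$ on $\{\tau<\infty\}$. Taking $a=0$ shows that $\beta_j(\tau)\le1$, with equality when $\tau$ is the hitting time of $1$ by $S^j$. Also, $\beta_j(\infty)=\theta_j$. Therefore
\begin{equation}\label{eq:norm}
\|(u_1,u_2)\|:=\sup_{\tau\in\mathcal T}\big(\beta_1(\tau)|u_1|+\beta_2(\tau)|u_2|\big)
\end{equation}
is a monotone norm that satisfies \eqref{eq:bounds}, and depends only on $(\mu,\gamma)$. We do not have a closed form for \eqref{eq:norm}, and none is needed below.

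\subsection{Concluding the proof of Theorem \ref{thm:norm}}
Let $\z=(a,b)\in(\N^*)^2$. By \eqref{eq:key}, for all $\tau\in\mathcal T$,
\begin{equation}\label{eq:affine}
\E\Big[\sum_{n<\tau}\gamma^nh(\z+S_n)\Big]\le T(\tau)\big(1-\beta_1(\tau)\kappa_1r_1^a-\beta_2(\tau)\kappa_2r_2^b\big),
\end{equation}
with equality if $\z+S_\tau\in\N^2$ on $\{\tau<\infty\}$. By Lemma \ref{lemma:W}, equality holds for the optimal stopping time. Hence $W(\z)$ is the minimum over $\mathcal T$ of the right-hand side of \eqref{eq:affine}. As $T$ is bounded away from $0$ and $\infty$, the numbers $W(\z)$ and $1-\nu(\z)$ have the same sign, and vanish together. We conclude by Proposition \ref{prop:regret} and Lemma \ref{lemma:W}.\qed

\begin{proof}[Proof of Corollary \ref{coro:shape}]
We have $\nu(a,b)=\|(r_1^{a-\lambda_1},r_2^{b-\lambda_2})\|$. A monotone norm of positive convex functions is convex, which proves the first claim. For $t>0$ we have $\nu(\z+t\un)\le\max(r_1,r_2)^t\,\nu(\z)$, so $\phi$ is well defined. It is non-negative, as $\nu(i^+,i^-)\ge1$ by \eqref{eq:bounds}. Assertion (i) is then a restatement of Theorem \ref{thm:norm}.

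On $\R_+$, the epigraph of $\phi$ is $\{(i,t):\nu(i+t,t)\le1\}$. This set is convex, and stable when $i$ increases. So $\phi$ is convex and non-increasing on $\R_+$. Moreover, by \eqref{eq:bounds},
\[\kappa_2r_2^{\phi(i)}\le1\le\kappa_1r_1^i+\kappa_2r_2^{\phi(i)},\qquad i\ge0.\]
Thus $\phi(i)$ decreases to $\lambda_2$, and $\lfloor\phi(i)\rfloor=\lfloor\lambda_2\rfloor$ for $i$ large. The argument on $\R_-$ is symmetric.
\end{proof}

\begin{proof}[Proof of Corollary \ref{coro:limit}]
(i) By \eqref{eq:r}, $1-r_j\sim(1-\gamma)/d_j$, and so $\theta_j\to1$. Then \eqref{eq:bounds} gives
\[\nu\Big(\frac a{1-\gamma},\frac b{1-\gamma}\Big)\longrightarrow\kappa_1e^{-a/d_1}+\kappa_2e^{-b/d_2},\qquad(a,b)\in\R^2.\]
Both sides are strictly decreasing in the direction $\un$, whence the first claim. For $y=0$, each of the two terms of the limit equation is less than $1$. So its solution exceeds $d_j\ln\kappa_j=\lim(1-\gamma)\lambda_j$ for $j=1,2$.

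(ii) We first check that the optimal matching set $M_\gamma=\{W\ge0\}$ is non-increasing in $\gamma$, by the usual killing argument for Gittins indices. Let $\gamma<\gamma'$, and let $N\ge1$ be independent of $S$, with $\PP(N>n)=(\gamma/\gamma')^n$. Then
\[\E\Big[\sum_{n<\tau}\gamma^nh(\z+S_n)\Big]=\E\Big[\sum_{n<\tau\wedge N}(\gamma')^nh(\z+S_n)\Big].\]
If the left-hand side is negative, so is the right-hand side for some fixed value of $N$. Hence $M_{\gamma'}\subset M_\gamma$.

Now $r_j<q_j/p_j$, and $r_j\to q_j/p_j$. Let $n_j$ be the largest $n\in\N$ such that $\kappa_j(q_j/p_j)^n\ge1$. By assumption, either $n_j=0$, or $\kappa_jr_j^{n_j}>1$ for $\gamma$ close to $1$. So $M_\gamma$ is eventually included in $\{a>n_1,\,b>n_2\}$. By \eqref{eq:bounds}, it contains every point of this quadrant at which $\kappa_1(q_1/p_1)^a+\kappa_2(q_2/p_2)^b\le1$. This leaves a fixed finite set of points, so the monotone family $(M_\gamma)$ is eventually constant.
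\end{proof}

\section{Proof of Theorem \ref{thm:exact}}\label{sec:proof2}

We show that only one stopping time has to be tested, namely the first return to the quadrant,
\[\sigma=\inf\{n\ge1:S_n\in\N^2\}.\]
We then compute $\beta_1(\sigma)$ and $\beta_2(\sigma)$.

\subsection{Reduction to the corner}

\begin{proposition}\label{prop:corner}
The policy $\pi_{n_1,n_2}$ is optimal if and only if $\kappa_jr_j^{n_j}\ge1$ for $j=1,2$, and $\sum_j\beta_j(\sigma)\kappa_jr_j^{n_j+1}\le1$.
\end{proposition}

\begin{proof}
The matching set is $M=\z^\star+\N^2$, where $\z^\star=(n_1+1,n_2+1)$. If $\kappa_jr_j^{n_j}\ge1$ for $j=1,2$, then $\nu\ge1$ on $(\N^*)^2\setminus M$ by \eqref{eq:bounds}, so $W\le0$ outside $M$. Conversely, if for instance $\kappa_1r_1^{n_1}<1$, then $n_1\ge1$ and $\nu(n_1,b)<1$ for $b$ large, so the policy is not optimal.

We may thus assume that $W\le0$ outside $M$. As $W$ is monotone, the policy is then optimal if and only if $W(\z^\star)\ge0$. Also, \eqref{eq:D} gives
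\begin{equation}\label{eq:Dhit}
D_M(\z)=\E\big[\gamma^{\tau_M}W^-(\z+S_{\tau_M})\big]\le W^-(\z^\star),\qquad\z\in\Z^2.
\end{equation}
By the Markov property and \eqref{eq:bellman},
\[B:=\E\Big[\sum_{n<\sigma}\gamma^nh(\z^\star+S_n)\Big]=W(\z^\star)+\gamma PD_M(\z^\star).\]
If $W(\z^\star)\ge0$, then $B\ge0$. If $W(\z^\star)<0$, then $B\le(1-\gamma)W(\z^\star)<0$. So the policy is optimal if and only if $B\ge0$. We conclude by \eqref{eq:affine}, which is an equality for $\z=\z^\star$ and $\tau=\sigma$.
\end{proof}

\subsection{The first return to the quadrant}
Set
\begin{align*}
I_1&=[1-2\alpha_1,1+2\alpha_1],&\zeta_1(x)&=1-\alpha_1(x+1/x),\\
I_2&=[-2\alpha_2,2\alpha_2],&\zeta_2(x)&=\alpha_2(x+1/x).
\end{align*}
The map $\zeta_j$ sends both the inside and the outside of the unit circle conformally onto $\widehat\C\setminus I_j$. We call $[2\alpha_2,1-2\alpha_1]$ the {\em gap}.

\begin{lemma}\label{lemma:R}
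The function $R$ exists and is unique. On the gap, the roots $\omega_2\le\omega_0\le\omega_1$ are real, and they have the following properties.
\begin{enumerate}
\item[(i)] $\omega_0$ extends holomorphically to $\C\setminus(I_1\cup I_2)$, with $\omega_0(s)=s+O(1/s)$ at infinity. For $j=1,2$, $\omega_j$ extends holomorphically to $\widehat\C\setminus I_j$.
\item[(ii)] For $j=1,2$, the function $F_j=\omega_j\circ\zeta_j$ on the unit disc extends holomorphically across the unit circle. The extension equals $\omega_0\circ\zeta_j$ on $\{|x|>1,\ \zeta_j(x)\notin I_{3-j}\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take the sheets $\mathcal R_0=\widehat\C\setminus(I_1\cup I_2)$ and $\mathcal R_j=\widehat\C\setminus I_j$, $j=1,2$, and glue $\mathcal R_j$ to $\mathcal R_0$ crosswise along $I_j$. We obtain a three-sheeted cover $\mathcal R$ of the $s$-sphere with four simple branch points. By the Riemann--Hurwitz formula it has genus $0$. So there is a unique conformal bijection $\omega:\mathcal R\to\widehat\C$ such that $\omega=s+O(1/s)$ at infinity on $\mathcal R_0$. Let $\omega_j$ be its restriction to $\mathcal R_j$. Then (i) is clear. So is (ii), because the gluing makes $x$, with $s=\zeta_j(x)$, a holomorphic coordinate near the closure of $\mathcal R_j$.

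By uniqueness, $\omega$ commutes with complex conjugation. The fixed points of conjugation on $\mathcal R$ form a closed curve. Starting from $-\infty$ on $\mathcal R_0$, this curve visits in order
\[-2\alpha_2,\quad\infty\in\mathcal R_2,\quad2\alpha_2,\quad1-2\alpha_1,\quad\infty\in\mathcal R_1,\quad1+2\alpha_1,\]
and it runs over the gap on $\mathcal R_2$, then on $\mathcal R_0$, then on $\mathcal R_1$. Along it, $\omega$ increases from $-\infty$ to $+\infty$. Hence $s$, which is a rational function of $\omega$ with three simple poles, has all the properties required of $R$, and $\omega_2\le\omega_0\le\omega_1$ on the gap.

Conversely, let $R$ have these properties, with critical points $e_1<\cdots<e_4$. They are simple, so $R'<0$ on $(e_1,e_2)$ and $(e_3,e_4)$. As the critical values increase, each of these two intervals contains one pole. It follows that an interior point of $I_j$ has exactly one real preimage. Its two conjugate preimages trace a Jordan curve, through $e_3,e_4$ if $j=1$ and through $e_1,e_2$ if $j=2$. By the argument principle, $R$ maps the inside of this curve bijectively onto $\mathcal R_j$. It thus maps the common outside of the two curves bijectively onto $\mathcal R_0$. So $R^{-1}$ is the normalized map $\omega$, which proves uniqueness.
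\end{proof}

\begin{proposition}\label{prop:return}
Let $\varrho_j=\sqrt{p_j/q_j}$. For all $x,y\in[0,1]$,
\[1-\E\big[\gamma^\sigma x^{S^1_\sigma}y^{S^2_\sigma}\big]=F_1(\varrho_1x)-F_2(\varrho_2y).\]
\end{proposition}

\begin{proof}
On the torus $|x|=|y|=1$, where the denominator below is positive, expand
\begin{equation}\label{eq:U}
\frac{F_1(x)-F_2(y)}{\zeta_1(x)-\zeta_2(y)}=\sum_{(a,b)\in\Z^2}U(a,b)\,x^ay^b.
\end{equation}

\noindent\underline{Step I: $U(a,b)=\ind{a=b=0}$ on $\N^2$.}
For $n\in\N$ and $s\notin I_j$, let $\Gamma_{j,n}(s)$ be the coefficient of $u^n$ in the expansion of $1/(s-\zeta_j(u))$ on $|u|=1$. It is holomorphic in $s$, and equals $\ind{n=0}/s+O(s^{-2})$ at infinity. For $|x|>1=|u|$ we have
\[\frac1{x+1/x-u-1/u}=\frac1{x-1/x}\sum_{n\in\Z}x^{-|n|}u^n,\]
and therefore
\begin{equation}\label{eq:Gamma}
\Gamma_{j,n}(\zeta_j(x))\,\zeta_j'(x)=x^{-n-1},\qquad|x|>1.
\end{equation}
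Let $a,b\in\N$. For a small $\varepsilon>0$, the image $\mathcal C_j$ of the circle $|x|=1+\varepsilon$ under $\zeta_j$ is a positively oriented ellipse around $I_j$ alone. By Lemma \ref{lemma:R}(ii) and \eqref{eq:Gamma}, the contribution of $F_1$ to $U(a,b)$ is
\[\frac1{2\pi\mathrm i}\oint_{|x|=1+\varepsilon}F_1(x)\,\Gamma_{2,b}(\zeta_1(x))\,\frac{dx}{x^{a+1}}
=\frac1{2\pi\mathrm i}\oint_{\mathcal C_1}\omega_0(s)\,\Gamma_{1,a}(s)\,\Gamma_{2,b}(s)\,ds.\]
Likewise, the remaining term $F_2(y)/(\zeta_2(y)-\zeta_1(x))$ contributes the integral of the same function over $\mathcal C_2$. The sum is the integral over a large circle. There, the integrand is $\ind{a=b=0}/s+O(s^{-2})$, which proves the claim.

\medskip
\noindent\underline{Step II: identification of $U$.}
Define
\[\Lambda f(a,b)=\alpha_1\big(f(a+1,b)+f(a-1,b)\big)+\alpha_2\big(f(a,b+1)+f(a,b-1)\big).\]
By \eqref{eq:U}, the generating function of $U-\Lambda U$ is the power series $F_1(x)-F_2(y)$. Thus $U$ is bounded, equals $\ind{a=b=0}$ on $\N^2$, and satisfies $U=\Lambda U$ outside $\N^2$. As $2\alpha_1+2\alpha_2<1$, only one function has these three properties.

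Give weight $\alpha_1$ to horizontal steps and $\alpha_2$ to vertical steps. The total weight of the paths from the origin to $(a,b)$ that avoid $\N^2$ after time $0$ has the same three properties, so it equals $U(a,b)$. Now the weight of an $n$-step path ending at $(a,b)$ is $\gamma^n\varrho_1^{-a}\varrho_2^{-b}$ times its probability. Hence, for $(a,b)\in\N^2$,
\[\Lambda U(a,b)=\varrho_1^{-a}\varrho_2^{-b}\,\E\big[\gamma^\sigma\ind{S_\sigma=(a,b)}\big].\]
This proves the proposition for $x$ and $y$ close to $0$.

It remains to observe that $F_j$ is analytic along $[0,\varrho_j]$. Indeed $\zeta_j(\varrho_j)=s_j$, so if $\varrho_j>1$, then $\zeta_j([1,\varrho_j])$ is the segment joining $I_j$ to $s_j$, which does not meet $I_{3-j}$. The identity thus extends to $[0,1)^2$ by analyticity, and to $[0,1]^2$ by continuity.
\end{proof}

\subsection{Concluding the proof of Theorem \ref{thm:exact}}
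By Lemma \ref{lemma:R}(ii), $F_j(\varrho_j)=\xi_j$. By \eqref{eq:r}, we have $\varrho_jr_j<1$, $\zeta_1(\varrho_1r_1)=s_2$ and $\zeta_2(\varrho_2r_2)=s_1$. Therefore
\[F_1(\varrho_1r_1)=\omega_1(s_2),\qquad F_2(\varrho_2r_2)=\omega_2(s_1).\]
We apply Proposition \ref{prop:return} at $(1,1)$, $(r_1,1)$ and $(1,r_2)$. This gives $\xi_1-\xi_2=1-\E[\gamma^\sigma]>0$ and, comparing \eqref{eq:eta} with \eqref{eq:beta}, $\eta_j=r_j\beta_j(\sigma)$. The theorem now follows from Proposition \ref{prop:corner}.\qed

\begin{proof}[Proof of Corollary \ref{coro:uniform}]
The logarithmic derivative of $\gamma^2$ with respect to $k$ is $-16k^2/((1-k^2)(9-k^2))$. So $k$ is well defined, and decreases with $\gamma$. Let
\[\psi(u)=u\,\frac{u^2-k^2}{u^2-1}.\]
Its critical points $\pm u_-,\pm u_+$, with $0<u_-<u_+$, are the roots of $u^4-(3-k^2)u^2+k^2$. We have
\[u_+u_-=k,\qquad(u_+\pm u_-)^2=(3\mp k)(1\pm k),\qquad\psi(u_\pm)=\tfrac12(3u_\pm-ku_\mp).\]
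Setting $\delta=1/(\psi(u_+)+\psi(u_-))$, we deduce that $\delta\psi(u_\pm)=(1\pm\gamma)/2$. As $\alpha_1=\alpha_2=\gamma/4$, this shows that $R(\frac12+\delta u)=\frac12+\delta\psi(u)$.

Here $s_1$ and $s_2$ are the ends of the gap, so $\xi_1=\frac12+\delta u_-$ and $\xi_2=\frac12-\delta u_-$. The equation $\psi(u)=-\psi(u_-)$ has the double root $-u_-$, and its third root is $2u_--\psi(u_-)=(u_-+ku_+)/2$. Hence
\[\frac{\omega_1(s_2)-\xi_2}{\xi_1-\xi_2}=\frac{3+u_+^2}4=\frac{9-k^2+\sqrt{(1-k^2)(9-k^2)}}8.\]
By \eqref{eq:r}, $r_1\theta_1=r_1/(1+r_1)=(1-\sqrt{1-\gamma})/2$. This gives $\eta_1$, and $\eta_2=\eta_1$ by symmetry. Both factors increase with $\gamma$. The values $k=0.5876$ and $k=0.5875$ give $(\gamma,2\eta_1)\approx(0.92432,\,0.9999)$ and $(0.92436,\,1.0001)$, which locates $\gamma^\star$. Last, for equal costs we have $\kappa_1=\kappa_2=1$, so the conditions of Theorem \ref{thm:exact} read $n_1=n_2=0$ and $2\eta_1\le1$.
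\end{proof}

\section{Proof of Theorem \ref{thm:ratio}}\label{sec:proof3}

In this section all costs equal $1$, so that $\bar c(a,b)=|a|+|b|$. We compare the system with two one-dimensional ones, which will bound both the optimal cost from below and the loss of the greedy policy from above.

\subsection{One-dimensional problems}
Fix $j\in\{1,2\}$. We drop it from the notation whenever possible, and let $P$ act on functions of the $j$-th coordinate. For $l\in\N$ and $a\in\Z$, let
\[G_l(a)=\sum_{n\ge0}\gamma^n\,\E\Big|a+S^j_n-\max_{n'\le n}\,(a+S^j_{n'}-l)^+\Big|\]
be the cost of the walk started at $a$ and reflected downward at $l$. If $a\ge l$, time reversal shows that the reflected walk at time $n$ has the law of $l+\min_{n'\le n}S^j_{n'}$. Moreover, $(1-\gamma)\sum_n\gamma^n\PP(\min_{n'\le n}S^j_{n'}\le-k)=r^k$ for $k\in\N$. So for $a\ge l$,
\[(1-\gamma)G_l(a)=\sum_{k\ge0}(1-r)r^k|l-k|=l+\frac r{1-r}(2r^l-1)=:C(l).\]
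It follows that
\begin{equation}\label{eq:G}
(G_l-\gamma PG_l)(a)=\begin{cases}|a|&\text{if }a\le l,\\C(l)&\text{if }a>l.\end{cases}
\end{equation}
Define $m\in\N$ by $2r^{m+1}\le1<2r^m$. As $C(l+1)-C(l)=1-2r^{l+1}$, we have
\begin{equation}\label{eq:C}
m\le C(m)\le m+1,\qquad C(m)\le C(0).
\end{equation}
Also, setting $u=m\ln(1/r)$,
\begin{equation}\label{eq:ln2}
\frac{C(m)}{C(0)}=m\Big(\frac1r-1\Big)+2r^m-1\ge u+2e^{-u}-1\ge\ln2.
\end{equation}
Last, define
\[W_j(a)=\inf_{\tau\in\mathcal T}\E\Big[\sum_{n<\tau}\gamma^n\big(1-2\cdot\ind{a+S^j_n\le0}\big)\Big].\]

\begin{lemma}\label{lemma:1D}
For all $a\in\Z$, $G_m(a-1)-G_m(a)=W_j^-(a)$. Moreover, the function $\Delta=G_0-G_m$ satisfies
\[\gamma P\Delta\le\Delta\le\frac{C(0)-C(m)}{1-\gamma}.\]
\end{lemma}

\begin{proof}
Taking $\tau=1$ shows that $W_j(a)<0$ for $a\le0$. So the optimal stopping time achieves equality in \eqref{eq:key}. As in the proof of Theorem \ref{thm:norm}, we deduce that for $a\ge1$, $W_j(a)$ has the sign of $1-2r^a\sup_\tau\beta_j(\tau)=1-2r^a$. It is thus optimal to stop upon exceeding $m$.

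Now the walks started at $a$ and $a-1$ and reflected at $m$ differ by $1$ until $a+S^j$ exceeds $m$, and they coincide from then on. Since $|y|-|y-1|=1-2\cdot\ind{y\le0}$, we obtain the first claim. In particular $G_m$ is non-increasing, and so $G_m\ge C(m)/(1-\gamma)$.

By \eqref{eq:G}, $(\Delta-\gamma P\Delta)(a)$ equals $0$ if $a\le0$, $C(0)-a$ if $0<a\le m$, and $C(0)-C(m)$ if $a>m$. It is non-negative by \eqref{eq:C}. The upper bound on $\Delta(a)$ holds for $a\ge0$, where $G_0=C(0)/(1-\gamma)$. For $a<0$, the walks reflected at $0$ and at $m$ agree until they reach $0$. So $\Delta(a)$ is $\Delta(0)$ times a factor in $[0,1]$, and the bound holds as well.
\end{proof}

\subsection{Concluding the proof of Theorem \ref{thm:ratio}}
We use the notation of the proof of Proposition \ref{prop:regret}. For any policy, let $a_n=Z^j_n-K_{n-1}$ and $a'_n=Z_n^j-K_n\le a_n$ be the $j$-th coordinates of the reduced state before and after the decision at time $n$. By telescoping, any $f:\Z\to\R$ of at most linear growth satisfies
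\begin{equation}\label{eq:telescope}
f(a_0)=\E\sum_{n\ge0}\gamma^n\big(f(a_n)-f(a_n')+(f-\gamma Pf)(a_n')\big).
\end{equation}

\noindent\underline{Step I: the optimal cost.}
The function $G_m$ is non-increasing, and $(G_m-\gamma PG_m)(a)\le|a|$ by \eqref{eq:G} and \eqref{eq:C}. So \eqref{eq:telescope} gives $\E\sum_n\gamma^n|a'_n|\ge G_m(a_0)\ge C(m)/(1-\gamma)$. Restoring the index $j$ and summing,
\begin{equation}\label{eq:lower}
J(\x)\ge\frac{C_1(m_1)+C_2(m_2)}{1-\gamma}.
\end{equation}

\noindent\underline{Step II: the loss of the greedy policy.}
By definition, $2W(a,b)\ge W_1(a)+W_2(b)$, and so $2W^-(a,b)\le W_1^-(a)+W^-_2(b)$. For the policy $\pi_{0,0}$, \eqref{eq:regret} and \eqref{eq:Dhit} then give
\[J^{\pi_{0,0}}(\x)-J(\x)\le\sum_{j=1}^2\E\sum_{k\ge0}\gamma^{\tau_k}W_j^-(Z^j_{\tau_k}-k).\]
We group the matches by their date. By Lemma \ref{lemma:1D}, the $j$-th term equals
\[\E\sum_{n\ge0}\gamma^n\sum_{a=a_n'+1}^{a_n}W_j^-(a)=\E\sum_{n\ge0}\gamma^n\big(G_m(a_n')-G_m(a_n)\big).\]
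At each time, either $a_n=a_n'$ or $a_n>a'_n\ge0$. In both cases $G_0(a_n)=G_0(a_n')$. So this term is also equal to $\E\sum_n\gamma^n(\Delta(a_n)-\Delta(a'_n))$. As $\Delta\ge\gamma P\Delta$, it is at most $\Delta(a_0)$ by \eqref{eq:telescope}. Using Lemma \ref{lemma:1D}, then \eqref{eq:ln2} and \eqref{eq:lower}, we get
\[J^{\pi_{0,0}}(\x)-J(\x)\le\sum_{j=1}^2\frac{C_j(0)-C_j(m_j)}{1-\gamma}\le\Big(\frac1{\ln2}-1\Big)J(\x).\]
The first two terms in \eqref{eq:vJ} are non-negative and do not depend on the policy, so the inequality of the theorem follows.

\medskip
\noindent\underline{Step III: sharpness.}
Let $d=q_1-p_1=q_2-p_2>0$, and start from $\x=N\ell_2$, where $N=\lfloor d\ln2/(1-\gamma)\rfloor$. Under $\pi_{0,0}$ we have $K_n\ge N$, hence $|Z^j_n-K_n|\ge-S^j_n$ and
\[J^{\pi_{0,0}}(\x)\ge2\sum_{n\ge0}\gamma^ndn=\frac{2d\gamma}{(1-\gamma)^2}.\]
On the other hand, the policy whose thresholds are all infinite shows that, as $\gamma\to1$,
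\[J(\x)\le2\sum_{n\ge0}\gamma^n\big(|N-dn|+\sqrt n\big)\sim\frac{2d}{(1-\gamma)^2}\int_0^\infty e^{-s}|\ln2-s|\,ds=\frac{2d\ln2}{(1-\gamma)^2}.\]
The other terms in \eqref{eq:vJ} are $O(1/(1-\gamma))$. Together with Step II, this shows that $v_\gamma^{\pi_{0,0}}(\x)/v_\gamma(\x)$ tends to $1/\ln2$.\qed

\end{document}
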